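\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hist}{\mathcal{H}_{t-1}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\sregret}{\mathrm{SRegret}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\At}{\tilde{A}}
\newcommand{\Rt}{\tilde{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\title{Satisficing Without an Information Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Russo and Van Roy bound discounted regret relative to a satisficing action through its mutual information with the model and an information ratio. With infinitely many actions, the ratio may have no uniform bound. We prove a general bound that needs no ratio. In every bandit problem with rewards in $[0,1]$, satisficing regret $O(\sqrt{\kappa\eps T}+\kappa)$ is attainable, where $T$ is the effective horizon, $\eps$ is the expected loss of the satisficing action, and $\log\kappa$ is Sibson's mutual information of order two. The bound is optimal up to a universal constant, and no lower order of information suffices. A second bound requires a ratio only within parts of the problem and contains the theorem of Russo and Van Roy as a special case. Finally, we answer their open question about the infinite-armed Bernoulli bandit with a uniform prior. With its best tolerance, satisficing Thompson sampling has regret $(1+o(1))\sqrt{2T\log\log T}$, so it misses the $\sqrt T$ rate that our general bound delivers.
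\end{abstract}

\section{Introduction}

An agent with more options than time must settle for one that is good enough. Russo and Van Roy \cite{rvr22} made this precise for Bayesian bandit learning. They fix a \emph{satisficing action} $\At$, whose expected reward is within $D$ of optimal. Their main theorem states that, under discount factor $\alpha$, any policy $\psi$ satisfies
\begin{equation}\label{eq:rvr}
\sregret(\alpha,\psi,D)\le\sqrt{\frac{\Gamma(\At,\psi)\,I(\At;\theta)}{1-\alpha^2}}.
\end{equation}
Here $\theta$ is the unknown model, and the \emph{information ratio} $\Gamma$ is a discounted average of squared regret per unit of information gained about $\At$. If $\Gamma_U=\sup_{\At}\inf_\psi\Gamma(\At,\psi)$ is finite, one can minimize the mutual information and obtain a bound in terms of a rate-distortion function. This hypothesis fails in some of the simplest problems that call for satisficing.

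\begin{example}{\bf (Infinite-Armed Bandit With an Unknown Share of Good Arms)}\label{ex:reservoir}
A reservoir $\nu$, which is a distribution over reward laws on $[0,1]$, is drawn from a prior. Arms $1,2,\ldots$ are then drawn independently from $\nu$. Call an arm good if its mean is within $D$ of the supremal mean, and let $\delta=\delta(\nu)\in(0,1)$ be the probability that an arm is good.

Let $\At_n$ be uniform over the good arms among the first $n$, or over all $n$ if none is good. If arm $a$ is played first, its reward has the same law given $\At_n=b$ for every $b\ne a$. The information gained is therefore at most the entropy of the event $\{\At_n=a\}$, which vanishes as $n\to\infty$. The first-period regret has a positive limit. Hence $\Gamma_U=\infty$.
\end{example}

Russo and Van Roy handle a known reservoir by a separate argument for one particular satisficing action. Writing $T=1/(1-\alpha)$, their bound exceeds their lower bound by a factor of order $\sqrt{\log(1/\delta)\log T}$. When the means are uniform on $[0,1]$, it gives regret of order roughly $T^{2/3}$, although $\sqrt T$ is attainable. They ask whether their algorithm, \emph{satisficing Thompson sampling} (STS), attains the better rate, as their simulations suggest.

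\subsection{Our Contributions.}

Our main result, Theorem \ref{thm:main}, removes the information ratio from \eqref{eq:rvr}. For any action set, prior and satisficing action, with rewards in $[0,1]$, an explicit policy achieves
\begin{equation}\label{eq:main}
\sregret(\alpha,\psi,D)\le 26\sqrt{\frac{\kappa\,\eps}{1-\alpha}}+163\,\kappa .
\end{equation}
Here $\eps\le1$ is the expected loss of $\At$, and $\kappa$ is the exponential of Sibson's mutual information of order two between $\theta$ and $\At$. The underlying inequality holds for each fixed $\theta$ and for all benchmarks at once. It yields a rate-distortion bound with no hypothesis on $\Gamma_U$. In Example \ref{ex:reservoir} it applies with $\kappa=\E[1/\delta]$, which closes the logarithmic gap and gives $O(\sqrt T)$ regret under the uniform prior.

Theorem \ref{thm:lower} shows that the leading term is tight for every finitely supported law of a deterministic satisficing action, once $\kappa$ exceeds an absolute constant and the horizon is long. It follows that information of order less than two cannot support such a bound.

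On $K$ unrelated arms, where \eqref{eq:rvr} is used with $\Gamma=K/2$, we have $\kappa\le 2+4\Gamma I(\At;\theta)$. In a structured problem such as a linear bandit, however, $\kappa$ can be much larger than $\Gamma I(\At;\theta)$. For these problems we prove Theorem \ref{thm:local}, which splits the problem into parts and uses an information ratio only within each part. With a single part it is exactly \eqref{eq:rvr}.

Finally, Theorem \ref{thm:sts} answers the open question in the negative. Under the uniform prior with binary rewards, the best regret of STS is $(1+o(1))\sqrt{2T\log\log T}$.

\subsection{Alternative approaches.}

Later work on the information ratio compresses the model or changes the learning target \cite{dvr18,avr21}, or replaces Shannon entropy by other potentials \cite{ls19,lg21}. Lattimore and Szepesv\'ari \cite{ls19} use a square-root potential to prove $O(\sqrt{KT})$ regret for Thompson sampling. One half of the proof of Theorem \ref{thm:local} is a version of their argument. Bounds that scale with the benchmark's loss are called first-order bounds. Bubeck and Sellke \cite{bs20} prove them for Thompson sampling up to logarithmic factors, and Zhang \cite{zhang26} obtains the optimal first-order rate for $K$ adversarial arms. We claim nothing new for the special case $\kappa=K$.

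The closest guarantees for arbitrary action sets are due to Chen et al.\ \cite{chen24}; see also Hanneke and Wang \cite{hw25}. They involve the fractional covering number
\[
N(D)=\inf_Q\,\sup_\theta\ 1/Q(\text{actions within $D$ of optimal under $\theta$}),
\]
and the regret bound of \cite{chen24} is $TD+\sqrt{TN(D)}$ up to logarithmic factors. Our bound allows the supremum to be replaced by a prior expectation, removes the logarithms, and adds the factor $\eps$. Related work studies regret against a quantile of the arms or in the presence of many optimal arms \cite{ck18,zn20,dh21}. For the uniform prior with binary rewards, special-purpose policies attain regret of order $\sqrt T$ \cite{berry97}, with optimal constant $\sqrt2$ over a fixed horizon \cite{bp13}.

Our policy gives different arms different confidence widths and handicaps, as does Lattimore's unbalanced version \cite{lat15} of MOSS \cite{ab09}. For a distribution $Q$ on finitely many arms and $B>0$, his result gives regret $O(B+T/(BQ(a)))$ against each arm $a$. Averaging over a randomized benchmark $P$ produces the complexity $\sum_aP(a)/Q(a)$. We obtain $\sum_aP(a)^2/Q(a)$, which is smaller by a factor $m$ when $P$ is uniform on $m$ arms and remains meaningful on a continuum. Under full information, bounds in terms of this $\chi^2$ quantity appear in \cite{alq21}. Our proof also borrows the Poisson functional representation of Li and El Gamal \cite{leg18}, and the idea of tracking the extreme value of an index from Weber \cite{weber92}.

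\section{Problem Formulation.}

We use the model of \cite{rvr22}. In period $t=0,1,\ldots$ the agent selects $A_t\in\Ac$, observes $Y_t=g(A_t,\theta,W_t)$, and earns $R_t=R(Y_t)\in[0,1]$. The disturbances $W_t$ are iid and independent of $\theta$. A policy selects $A_t$ from the history $\hist$ and its own independent randomness. All spaces are standard Borel and all functions below are assumed measurable.

Let $\mu(a,\theta)$ be the mean reward of action $a$, and let $R^*=\sup_a\mu(a,\theta)$. For $\alpha\in(0,1)$ and $D\ge0$, the \emph{satisficing regret} is
\[
\sregret(\alpha,\psi,D)=\E\left[\sum_{t=0}^\infty\alpha^t(R^*-D-R_t)\right],
\]
and $\regret(\alpha,\psi)$ is its value at $D=0$.

\subsection*{Additional Notation.}

Throughout, $T=1/(1-\alpha)$ and logarithms are natural. The \emph{loss} in period $t$ is $1-R_t$. For a distribution $P$ on actions, $\mu(P,\theta)=\int\mu(a,\theta)P(da)$. We write $\E_t$, $\Prob_t$ and $I_t$ for expectation, probability and mutual information under the posterior given $\hist$.

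\section{Satisficing Actions.}\label{sec:actions}

A satisficing action $\At$ is a function of $\theta$ and of randomness that is independent of $\theta$, the disturbances and the policy. Its mean reward is $\Rt=\mu(\At,\theta)$, its \emph{distortion} is $\E[R^*-\Rt]$, and its expected loss is $\E[1-\Rt]$. Let $P_\theta$ be its law given $\theta$. We measure its complexity by
\[
\kappa(\At)=\inf_Q\ \E\int\left(\frac{dP_\theta}{dQ}\right)^2dQ ,
\]
where $Q$ ranges over distributions on $\Ac$ and the integral is infinite unless $P_\theta\ll Q$. The quantity $I_2(\theta;\At)=\log\kappa(\At)$ is Sibson's mutual information of order two \cite{sibson69}. When it is finite, the $P_\theta$ have densities $p_\theta$ with respect to a common measure $\lambda$. By the Cauchy--Schwarz inequality, the infimum is then attained at $dQ\propto\sqrt{\E p_\theta^2}\,d\lambda$, and
\begin{equation}\label{eq:sibson}
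\kappa(\At)=\left(\int\sqrt{\E[p_\theta(a)^2]}\,\lambda(da)\right)^2 .
\end{equation}

\begin{example}[deterministic actions]\label{ex:det}
If $\At$ is a function of $\theta$ with probabilities $(p_a)$, then $\kappa(\At)=(\sum_a\sqrt{p_a})^2$. For the first good arm from a known reservoir, $p_a=\delta(1-\delta)^{a-1}$, and $\sum_a\sqrt{p_a}=(1+\sqrt{1-\delta})/\sqrt\delta\le2/\sqrt\delta$.
\end{example}

\begin{example}[a random good action]\label{ex:cover}
Fix $Q$, let $G_\theta=\{a:\mu(a,\theta)\ge R^*-D\}$, and take $P_\theta=Q(\cdot\mid G_\theta)$. The distortion is at most $D$, and $\kappa(\At)\le\E[1/Q(G_\theta)]$. This can be finite when the fractional covering number is infinite.
\end{example}

\begin{example}[finitely many actions]
If $|\Ac|=K$, then every satisficing action has
\[
\sqrt{\kappa(\At)}\le1+\sqrt{K\,I(\At;\theta)}.
\]
Indeed, let $p=\E P_\theta$. By \eqref{eq:sibson}, $\sqrt{\kappa(\At)}\le\sum_a\big(p_a+\sqrt{\mathrm{Var}\,P_\theta(a)}\big)\le1+(K\,\E\|P_\theta-p\|_2^2)^{1/2}$. The entries of $P_\theta-p$ sum to zero, so $\|P_\theta-p\|_2^2\le\frac12\|P_\theta-p\|_1^2$, and Pinsker's inequality finishes the calculation.
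\end{example}

\section{A General Regret Bound.}

We first define the policy and then prove the main theorem. The last subsection shows how to retain an information ratio in the parts of a problem where it is useful.

\subsection{Poisson Search.}

The policy has two parameters, a distribution $Q$ on $\Ac$ and a number $c>0$. It works with a list of \emph{candidates} $(x_j,a_j)_{j\ge1}$. The actions $a_j$ are iid draws from $Q$. The \emph{handicaps} $x_1<x_2<\cdots$ are the points of an independent Poisson process on $(0,\infty)$ with rate $1/c$. Each candidate keeps its own observations, even if two candidates share an action.

Let $\Bc=\{2,4,8,\ldots\}$. Consider a candidate with handicap $x$ whose first $n$ plays produced total loss $S(n)$. Its \emph{index} is $x+L(n)$, where
\begin{equation}\label{eq:index}
L(n)=\min\left\{y\ge0:\ S(n)\le b+n\left(y+\frac{y^2}{b^2x}\right)\text{ for all }b\in\Bc\right\}.
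\end{equation}
This is an optimistic estimate of the mean loss. Note that $L(0)=0$ and $L(n)\le1$, and that only the finitely many $b<S(n)$ impose a constraint.

In each period, \emph{Poisson search} plays the candidate with the smallest index, breaking ties by handicap. Candidates are first played in the order of the list, so the list can be generated as it is needed.

\subsection{General Regret Bound.}

\begin{thm}\label{thm:main}
Run Poisson search with parameters $Q$ and $c$. For every value of $\theta$, every $\alpha\in(0,1)$ and every distribution $P\ll Q$, with $\chi=\int(dP/dQ)^2dQ$,
\begin{equation}\label{eq:pointwise}
\E\left[\sum_{t=0}^\infty\alpha^t\big(\mu(P,\theta)-R_t\big)\,\Big|\,\theta\right]\le\frac{9c\chi}{1-\alpha}+\frac{18\,(1-\mu(P,\theta))}{c}+162\chi .
\end{equation}
Consequently, for any prior and any $\At$ with distortion at most $D$, expected loss $\eps$ and $\kappa=\kappa(\At)<\infty$, there are $Q$ and $c$ for which
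\[
\sregret(\alpha,\psi,D)\le\sum_{t=0}^\infty\alpha^t\,\E[\Rt-R_t]\le26\sqrt{\frac{\kappa\,\eps}{1-\alpha}}+163\,\kappa .
\]
\end{thm}

We use two standard facts. The first is a form of Ville's inequality.

\begin{fact}\label{fact:ville}
Let $S(n)$ be the partial sums of iid variables in $[0,1]$ with mean $\ell>0$. For $b>0$ and $u>1$, $\Prob(S(n)\ge b+nu\ell\text{ for some }n)\le u^{-b}$.
\end{fact}

Since $u^X\le1+(u-1)X$ on $[0,1]$, the process $u^{S(n)}e^{-n\ell(u-1)}$ is a nonnegative supermartingale started at one. At a crossing it is at least $u^be^{n\ell(u\log u-u+1)}\ge u^b$, which proves the fact. The second fact is the Mecke equation \cite[Chapter 4]{lp17}.

\begin{fact}\label{fact:mecke}
If $\eta$ is a simple Poisson process with $\sigma$-finite intensity $\Lambda$ and $f\ge0$ is measurable, then $\E\sum_{w\in\eta}f(w,\eta\setminus\{w\})=\int\E f(w,\eta)\,\Lambda(dw)$.
\end{fact}

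The next two lemmas concern one candidate with handicap $x$ and iid losses of mean $\ell$. The first says that its index never rises far above $\ell$.

\begin{lemma}[Largest index]\label{lem:optimism}
$\E[x+\sup_nL(n)]\le\ell+9x$.
\end{lemma}

\begin{proof}
If $\ell=0$ then $L(n)=0$ for all $n$. Otherwise fix $y>\ell$. If $\sup_nL(n)>y$, the inequality in \eqref{eq:index} fails at $y$ for some $b$ and $n$. Put $w_b=\ell/(bx)$. By Fact \ref{fact:ville}, the probability of a failure for a given $b$ is at most
\[
\left(\frac\ell y\right)^b\left(1+\frac{y}{b^2x}\right)^{-b}\le\left(\frac\ell y\right)^b\left(1+\frac{w_b}b\right)^{-b}\le\left(\frac\ell y\right)^b\left(1+\frac{w_b}2\right)^{-2},
\]
because $(1+w/b)^b$ increases with $b$ for fixed $w$. Also $\int_\ell^\infty(\ell/y)^bdy=\ell/(b-1)\le2xw_b$. Hence
\[
\E\sup_nL(n)\le\ell+8x\sum_{b\in\Bc}\frac{w_b}{(2+w_b)^2}.
\]
Since $w_{2b}=w_b/2$, each summand is at most
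\[
\frac{w_b}{(1+w_b)(2+w_b)}=\frac{w_b}{1+w_b}-\frac{w_{2b}}{1+w_{2b}}.
\]
These terms telescope to at most one.
\end{proof}

The second lemma bounds the cost of raising an index above a level $v$. After integration over the handicap, the bound does not depend on the gap between $\ell$ and $v$. This is the reason no logarithm appears in the theorem.

\begin{lemma}[Cost of rejection]\label{lem:cost}
For $0\le v<\ell$, let $\tau_x(v)=\min\{n\ge0:x+L(n)>v\}$. Then
\[
\int_0^\infty(\ell-v)\,\E[\tau_x(v)]\,dx\le18v .
\]
\end{lemma}

\begin{proof}
If $x>v$ then $\tau_x(v)=0$. Suppose $x\le v$, and set $y=v-x$ and $\Delta=\ell-v$. Let $b$ be the least element of $\Bc$ with $v^2/(b^2x)\le(\Delta+x)/2$. Then
\[
b\le2+\frac{2\sqrt2\,v}{\sqrt{x(\Delta+x)}}.
\]
The random walk $S(n)-n(y+y^2/(b^2x))$ has increments at most one and drift at least $(\Delta+x)/2$. When it exceeds $b$, we have $L(n)>y$, so the index exceeds $v$. Wald's identity gives $\E\tau_x(v)\le2(b+1)/(\Delta+x)$. Therefore
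\[
\Delta\,\E\tau_x(v)\le6+4\sqrt2\,v\,\frac{\Delta}{x^{1/2}(\Delta+x)^{3/2}}.
\]
The last fraction has antiderivative $2\sqrt{x/(\Delta+x)}$. Integrating over $0<x\le v$ gives at most $(6+8\sqrt2)v\le18v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\theta$, assume $\chi<\infty$, and write $\ell(a)=1-\mu(a,\theta)$ and $\ell_P=1-\mu(P,\theta)$. Attach to each candidate an independent iid sequence of losses of its action, to be revealed one play at a time. This does not change the law of the actions and rewards. By the marking theorem, the candidates with their sequences form a Poisson process. Define
\[
M_j=x_j+\sup_nL_j(n),\qquad V=\min_jM_j,\qquad V_{-j}=\min_{i\ne j}M_i .
\]
The minima exist because $x_j\le M_j\le x_j+1$ and $x_j\to\infty$.

{\bf Step 1: The level $V$ is close to the benchmark.}
Let $\rho=dP/dQ$. By the mapping theorem, the points $(x_j/\rho(a_j),a_j)$ with $\rho(a_j)>0$ form a Poisson process with intensity $c^{-1}ds\otimes P$. As in \cite{leg18}, let $J$ minimize $x_j/\rho(a_j)$. Then $a_J$ has law $P$, and $x_J/\rho(a_J)$ is an independent exponential variable with mean $c$. Thus $\E x_J=c\int\rho\,dP=c\chi$. Since $J$ is determined by the list, Lemma \ref{lem:optimism} applies conditionally on the list and gives
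\begin{equation}\label{eq:level}
\E V\le\E M_J\le\ell_P+9c\chi .
\end{equation}

{\bf Step 2: The total loss above $V$ is bounded.}
The candidate attaining $V$ always has index at most $V$, so the same is true of every candidate at the moment it is played. Candidate $j$ is therefore played at most $\tau_j(V)$ times, where $\tau_j(v)=\min\{n:x_j+L_j(n)>v\}$.

We claim that $M_j\ge\ell(a_j)$ almost surely. Given $0\le y<\ell(a_j)$, choose $b$ so large that $y+y^2/(b^2x_j)<\ell(a_j)$. By the law of large numbers, $L_j(n)>y$ for large $n$, which proves the claim. Hence a candidate with $\ell(a_j)>V$ does not attain the minimum, and for it $V=V_{-j}$. It follows that
\[
\sum_{t=0}^\infty(\ell(A_t)-V)_+\le\sum_{j:\ \ell(a_j)>V_{-j}}\big(\ell(a_j)-V_{-j}\big)\,\tau_j(V_{-j}).
\]
By Fact \ref{fact:mecke}, the right side has expectation
\[
\frac1c\int_{\Ac}\int_0^\infty\E\big[(\ell(a)-V)\,\tau_{x,a}(V)\,;\ \ell(a)>V\big]\,dx\,Q(da),
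\]
where $\tau_{x,a}$ belongs to an extra candidate $(x,a)$ whose losses are independent of $V$. Conditioning on $V$ and applying Lemma \ref{lem:cost}, we obtain
\begin{equation}\label{eq:excess}
\E\sum_{t=0}^\infty(\ell(A_t)-V)_+\le\frac{18\,\E V}{c}.
\end{equation}

{\bf Step 3: Conclusion.}
We have $\ell(A_t)-\ell_P\le(V-\ell_P)+(\ell(A_t)-V)_+$. Multiply by $\alpha^t$, sum, and use \eqref{eq:level} and \eqref{eq:excess}. This gives \eqref{eq:pointwise}.

For the second claim, take $Q$ attaining $\kappa(\At)$, apply \eqref{eq:pointwise} with $P=P_\theta$, and average over $\theta$. The result is $9c\kappa T+18\eps/c+162\kappa$. With $c=\sqrt{2\eps/(\kappa T)}+1/(9T)$, this is at most $18\sqrt{2\kappa\eps T}+163\kappa$.
\end{proof}

Step 3 uses only that the weights $\alpha^t$ lie in $[0,1]$ and sum to $T$. The theorem therefore holds equally for an undiscounted horizon of $T$ periods.

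\subsection{A Local Information Ratio.}

Theorem \ref{thm:main} makes no use of generalization across actions. Suppose now that a problem has many unrelated parts, each with its own structure. Let $Z$ be a countable \emph{label}, generated together with $\At$, and put $p_z=\Prob(Z=z)$ and $p_t(z)=\Prob_t(Z=z)$. For instance, $Z$ may name the part that contains $\At$.

Say that a policy \emph{matches $Z$} if in each period it draws a label $Z_t$ from $p_t$, records it in the history, and then draws $A_t$ from some history-dependent distribution $\pi_{t,Z_t}$. STS draws $A_t$ from the posterior law of $\At$, and it matches any label by sampling the pair $(Z,\At)$. When $Z$ is constant, every policy matches it. Define
\[
r_{t,z}=\E_t\big[\Rt-\mu(\pi_{t,z},\theta)\mid Z=z\big],\qquad G_{t,z}=I\big(\At;(Z_t,A_t,Y_t)\mid\hist,Z=z\big),
\]
and, with $0/0=0$, the \emph{local information ratio}
\[
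\Gamma_z=(1-\alpha^2)\sum_{t=0}^\infty\alpha^{2t}\,\frac{p_z\,(\E[r_{t,z}\mid Z=z])^2}{G_{t,z}}.
\]
For constant $Z$ this is the ratio $\Gamma(\At,\psi)$ of \cite{rvr22}. Finally, let $g_{t,z}=I_t(\At;(A_t,Y_t)\mid Z=z,Z_t=z)$. The quotient $r_{t,z}^2/g_{t,z}$ is the one-step information ratio of an agent who has been told that $Z=z$ and plays $\pi_{t,z}$.

\begin{thm}\label{thm:local}
If $\At$ has distortion at most $D$, $\psi$ matches $Z$, and each $\Gamma_z$ is finite, then
\[
\sregret(\alpha,\psi,D)\le\sum_z\sqrt{\frac{p_z}{1-\alpha^2}}\left(\sqrt{\Gamma_z\,I(\At;\theta\mid Z=z)}+\sqrt{2(1-p_z)}\right).
\]
Moreover, if $r_{t,z}^2\le\gamma\,g_{t,z}$ almost surely for all $t$, then $\Gamma_z\le\gamma$.
\end{thm}

\begin{proof}
Let $d_{t,z}=\E_t[\mu(\pi_{t,z},\theta)\mid Z=z]-\E_t[\mu(\pi_{t,z},\theta)]$. Since $\psi$ matches $Z$,
\[
\E_t[\Rt-R_t]=\sum_zp_t(z)\,(r_{t,z}+d_{t,z}).
\]
Fix $z$. Given $\theta$, the pair $(Z,\At)$ is independent of the history. The chain rule and data processing therefore give $\sum_tG_{t,z}\le I(\At;\theta\mid Z=z)$. As in \cite{rvr22}, the Cauchy--Schwarz inequality yields
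\[
\sum_t\alpha^t\,\E[p_t(z)r_{t,z}]=p_z\sum_t\alpha^t\,\E[r_{t,z}\mid Z=z]\le\sqrt{\frac{p_z\Gamma_z\,I(\At;\theta\mid Z=z)}{1-\alpha^2}}.
\]

For the other term let $\phi_t=\sqrt{p_t(z)(1-p_t(z))}$, and let $m_t$ be the difference between the posterior mean rewards of $\pi_{t,z}$ given $Z=z$ and given $Z\ne z$ (zero if $\phi_t=0$). Then $p_t(z)d_{t,z}=\phi_t^2m_t$. By Bayes' rule, $\E_t[\phi_{t+1}\mid Z_t]=\phi_t\int\sqrt{dP_1\,dP_0}$, where $P_1$ and $P_0$ are the conditional laws of $(A_t,Y_t)$ under the two hypotheses. The integral is at most $\sqrt{1-\mathrm{TV}(P_1,P_0)^2}$. It is thus at most one always, and at most $1-m_t^2/2$ when $Z_t=z$. Hence $\phi_t-\E_t\phi_{t+1}\ge p_t(z)\phi_tm_t^2/2$, and
\[
(p_t(z)d_{t,z})^2\le2\phi_t\,(\phi_t-\E_t\phi_{t+1}).
\]
Since $\E\phi_t\le\phi_0$ and the expected decrements sum to at most $\phi_0$, the Cauchy--Schwarz inequality gives $\sum_t\alpha^t\E[p_t(z)d_{t,z}]\le\phi_0\sqrt{2/(1-\alpha^2)}$. Summing over $z$ proves the bound.

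For the last claim, note that $G_{t,z}\ge\E[p_t(z)g_{t,z}\mid Z=z]$ and $\E[1/p_t(z)\mid Z=z]=\Prob(p_t(z)>0)/p_z\le1/p_z$. Therefore
\[
(\E[r_{t,z}\mid Z=z])^2\le\gamma\,\E[1/p_t(z)\mid Z=z]\ \E[p_t(z)g_{t,z}\mid Z=z]\le\gamma\,G_{t,z}/p_z.\qedhere
\]
\end{proof}

A constant label recovers \eqref{eq:rvr} with the same constant, and that case does not use boundedness of the rewards. For STS and a countably valued $\At$, the label $Z=\At$ makes every $\Gamma_z$ zero. Intermediate labels are useful too.

\begin{example}[infinitely many linear bandits]
Suppose the actions come in iid families $z=1,2,\ldots$. Each family has $K$ actions, with mean rewards linear in $d$ known features, and with probability $\delta$ its best action is within $D$ of $R^*$. Let $Z$ be the first such family and $\At$ its best action. Probability matching in a $d$-dimensional linear bandit has one-step information ratio at most $d/2$ under any prior \cite{rvr16}, \cite[Section 6]{rvr22}. So STS has $\Gamma_z\le d/2$, and Theorem \ref{thm:local} with Example \ref{ex:det} gives
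\[
\sregret(\alpha,\psi^{\rm STS},D)\le\frac{\sqrt{2d\log K}+\sqrt8}{\sqrt{\delta(1-\alpha^2)}},
\]
although the whole problem has infinite dimension.
\end{example}

\section{Connections With Rate Distortion Theory.}

\subsection{A Rate Distortion Function of Order Two.}

Minimizing information subject to a distortion constraint gives
\[
\Rc_2(D)=\inf\left\{I_2(\theta;\At):\ \E[R^*-\Rt]\le D\right\}.
\]
A feasible $\At$ has expected loss at most $\E[1-R^*]+D$. Theorem \ref{thm:main} thus has the following consequence. It corresponds to Theorem 2 of \cite{rvr22}, without the assumption $\Gamma_U<\infty$.

\begin{thm}\label{thm:rd}
In every problem with rewards in $[0,1]$, and for every $D\ge0$,
\[
\inf_\psi\sregret(\alpha,\psi,D)\le26\sqrt{\frac{(\E[1-R^*]+D)\,e^{\Rc_2(D)}}{1-\alpha}}+163\,e^{\Rc_2(D)} .
\]
\end{thm}

By Example \ref{ex:cover}, $e^{\Rc_2(D)}$ never exceeds the fractional covering number $N(D)$.

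\subsection{A Lower Bound.}

\begin{thm}\label{thm:lower}
Let $(p_1,\ldots,p_K)$ be any probability vector, and set $\kappa=(\sum_a\sqrt{p_a})^2$. Suppose $\eps\le1/2$ and $\eps p_a\ge1-\alpha$ for all $a$. There is a Bernoulli bandit with a satisficing action $\At$, determined by $\theta$, that has law $p$ and expected loss at most $\eps$, such that at its distortion $D$,
\[
\inf_\psi\sregret(\alpha,\psi,D)\ge\frac{\sqrt\kappa-3}{32}\sqrt{\frac{\eps}{1-\alpha}} .
\]
\end{thm}

\begin{proof}
Let $\theta=(\At,B)$, where $\At\sim p$ and $B$ is an independent fair bit. Set $\Delta_a=\frac1{16}\sqrt{\eps/(p_aT)}$ if $p_a\le1/8$, and $\Delta_a=0$ otherwise. Then $\Delta_a\le\eps/16$. Give action $a$ mean loss $\eps-3\Delta_a$ if $\theta=(a,1)$, and $\eps+\Delta_a$ otherwise. The expected loss of $\At$ is $\eps-\sum_ap_a\Delta_a$.

Following \cite{rvr22}, we examine the action at an independent time $\tau$ with $\Prob(\tau=t)=(1-\alpha)\alpha^t$. Let $n_a=\Prob(A_\tau=a\mid B=0)$ and $s_a=\Prob(A_\tau=a\mid\theta=(a,1))$. The expected loss at time $\tau$ is at least $\eps+\sum_a\Delta_a(n_a/2-2p_as_a)$. Hence
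\[
\sregret(\alpha,\psi,D)\ge T\sum_a\Delta_a\left(p_a+\frac{n_a}2-2p_as_a\right).
\]
Fix $a$ with $p_a\le1/8$. The hypotheses $B=0$ and $\theta=(a,1)$ differ only at action $a$. Under the first, the expected number of plays of $a$ before $\tau$ is at most $Tn_a$. Each play contributes Kullback--Leibler divergence at most
\[
\frac{(4\Delta_a)^2}{(\eps-3\Delta_a)(1-\eps+3\Delta_a)}\le\frac{64\Delta_a^2}{\eps}=\frac1{4p_aT}.
\]
The chain rule and Pinsker's inequality give $s_a\le n_a+\sqrt{n_a/(8p_a)}$. Therefore
\[
2p_as_a\le\frac{n_a}4+\sqrt{\frac{n_ap_a}2}\le\frac{n_a}2+\frac{p_a}2 .
\]
The satisficing regret is thus at least $\frac1{32}\sqrt{\eps T}\sum_{a:p_a\le1/8}\sqrt{p_a}$. The omitted values of $\sqrt{p_a}$ sum to at most $\sqrt8<3$.
\end{proof}

For $\kappa\ge16$ this matches the first term of \eqref{eq:main} up to a universal constant. The second term is also needed. If one uniformly random arm out of $K$ always pays one and the others always pay zero, the optimal action has $\eps=0$ and $\kappa=K$, and the optimal regret tends to $(K-1)/2$ as $\alpha\to1$.

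The order two cannot be lowered. For deterministic $\At$, Sibson's information of order $\beta>1$ equals $\frac\beta{\beta-1}\log\sum_ap_a^{1/\beta}$, and order one is Shannon entropy. Take $p_a\propto a^{-2}$ on $\{1,\ldots,K\}$. For each $\beta\in[1,2)$ the information stays bounded as $K\to\infty$, while $\kappa\to\infty$. So no bound of the form $\sqrt T\,F(I_\beta(\theta;\At))$, with $F$ finite and nondecreasing, holds for all problems.

\section{Application to the Infinite-Armed Bandit.}

\subsection{An Optimal Bound for an Unknown Reservoir.}

\begin{thm}\label{thm:reservoir}
In Example \ref{ex:reservoir}, suppose $\kappa=\E[1/\delta]<\infty$. Let $\eps$ be the expected loss of an arm drawn from $\nu(\cdot\mid\text{good})$. There is a policy with
\[
\sregret(\alpha,\psi,D)\le\sum_{t=0}^\infty\alpha^t\,\E[1-\eps-R_t]\le26\sqrt{\frac{\kappa\,\eps}{1-\alpha}}+163\,\kappa .
\]
\end{thm}

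\begin{proof}
Run Poisson search with arm $j$ as the action of candidate $j$. Given $\nu$, this is Poisson search on the space of reward laws with $Q=\nu$. Apply \eqref{eq:pointwise} with $P=\nu(\cdot\mid\text{good})$, for which $\chi=1/\delta$. Average over $\nu$ and choose $c$ as before.
\end{proof}

Theorem 5 of \cite{rvr22} gives, for $\delta<1/2$ and $0<D<1/4$, a known reservoir on which every policy has satisficing regret at least $\frac1{32}\min\{T,\sqrt{T/(2\delta)}\}$. Together with the trivial bound $T$, Theorem \ref{thm:reservoir} matches this up to a constant. So does exact probability matching with respect to the first good arm, for which Theorem \ref{thm:local} gives $\sqrt{8/(\delta(1-\alpha^2))}$.

If the means are uniform on $[0,1]$, then $\delta=D$ and $\eps=D/2$. The regret in Theorem \ref{thm:reservoir} is at most $DT/2+26\sqrt{T/2}+163/D$. For $T>326$, the choice $D=\sqrt{326/T}$ makes this at most $37\sqrt T$.

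\subsection{The Open Question: Exact Regret of STS.}

Let the means $\theta_a$ be iid uniform on $[0,1]$, let rewards be Bernoulli, and let $\At=\min\{a:\theta_a\ge1-D\}$. We study STS as implemented in Section 7.1 of \cite{rvr22}, and call it $\psi_D^{\rm STS}$. It draws a posterior sample for each arm tried so far and plays the earliest one whose sample is at least $1-D$. If there is none, it plays the next untried arm. Section 7.5 of \cite{rvr22} suggests that a tolerance of order $1/\sqrt T$ gives regret of order $\sqrt T$. In fact no tolerance does.

\begin{thm}\label{thm:sts}
As $T=1/(1-\alpha)\to\infty$, uniformly over $1/(\sqrt T\log T)\le D\le(\log T)/\sqrt T$,
\[
\regret(\alpha,\psi_D^{\rm STS})=(1+o(1))\left(\frac{DT}2+\frac{\log\log T}{D}\right).
\]
Moreover,
\[
\inf_{D\in[0,1]}\regret(\alpha,\psi_D^{\rm STS})=(1+o(1))\sqrt{2T\log\log T}.
\]
Both statements also hold for undiscounted regret over $T$ periods.
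\end{thm}

The iterated logarithm arises as follows. STS meets a good arm after about $1/D$ arms. While that arm's posterior slowly improves, STS passes over it about $D^{-1}\log(1/D)$ times. Each further $1/D$ arms absorb a constant fraction of these periods, so about $D^{-1}\log\log(1/D)$ arms are tried. Almost every one of them costs exactly one failure.

\section{Proof of the Infinite-Armed Bandit Result: Theorem \ref{thm:sts}}

Write $\ell_a=1-\theta_a$. Generate each arm's sequence of outcomes in advance, and let $S_a(n)$ be the number of failures among its first $n$. The arms tried before period $t$ are $1,\ldots,N_t$. Posteriors are independent across arms. After $n$ plays with $f$ failures, $\ell_a$ has posterior mean $(f+1)/(n+2)$, and
\begin{equation}\label{eq:q}
q_a:=\Prob_t(\ell_a\le D)=\Prob\big(\mathrm{Bin}(n+1,D)\ge f+1\big)\le(n+1)D .
\end{equation}
For $a\le N_t$, the policy satisfies
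\begin{equation}\label{eq:match}
\begin{gathered}
\Prob_t(A_t=a)=q_a\prod_{i<a}(1-q_i)=\Prob_t(\At=a),\\
\Prob_t(A_t\text{ is new})=\prod_{i\le N_t}(1-q_i)=\Prob_t(\At>N_t).
\end{gathered}
\end{equation}
Each $q_a$ is a martingale that equals $D$ until the arm is tried. Therefore
\begin{equation}\label{eq:mart}
\E\sum_{a\le N_t}q_a=D\,\E N_t .
\end{equation}
Also $\E_t[\ell_a]\ge\E_t[\ell_a\mid\ell_a\le D]=\E_t[\ell_a\mid\At=a]$. All untried arms have the same posterior, so \eqref{eq:match} gives
\begin{equation}\label{eq:floor}
\E[1-R_t]\ge\E[\ell_{\At}]=D/2\qquad\text{for every }t .
\end{equation}
Finally, set
\[
h=\frac{\log\log(1/D)}{D},\qquad t_0=\left\lfloor\frac{\log(1/D)}{8D}\right\rfloor .
\]

\subsection{The number of arms tried.}

\begin{lemma}\label{lem:arms}
As $D\to0$, both $\E N_{t_0}$ and $\E N_\infty$ equal $h+O(1/D)$.
\end{lemma}

\begin{proof}
{\bf Step 1: A lower bound on $\E N_{t_0}$.}
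Let $n_a$ be the number of plays of arm $a$ before period $t$, and let $X_t=\sum_{a\le N_t}(n_a+1)^2$. A tried arm is played with probability at most $(n_a+1)D$, which raises $X_t$ by at most $3(n_a+1)$. A new arm adds four. So $\E X_{t+1}\le(1+3D)\E X_t+4$, and $\E X_t\le\frac4{3D}e^{3Dt}$.

Put $m_t=\E N_t$. Since $0\le e^{-q}-(1-q)\le q^2/2$, we have $\prod(1-q_a)\ge e^{-\sum q_a}-\frac12\sum q_a^2$. By \eqref{eq:q}, \eqref{eq:match}, \eqref{eq:mart} and Jensen's inequality,
\[
m_{t+1}-m_t\ge e^{-Dm_t}-\tfrac12D^2\,\E X_t\ge e^{-Dm_t}-De^{3Dt}.
\]
Let $y_t=e^{Dm_t}$, so that $y_t\le e^{Dt}$. For $t\le t_0$ and $D\le1/4$,
\[
y_{t+1}\ge y_t\big(1+D(m_{t+1}-m_t)\big)\ge y_t+D-D^2e^{4Dt}\ge y_t+D/2 .
\]
Hence $y_{t_0}\ge1+Dt_0/2\ge\frac1{16}\log(1/D)$, and $m_{t_0}\ge h-(\log16)/D$.

{\bf Step 2: An upper bound on $\E N_\infty$.}
By \eqref{eq:match}, $\Prob(A_t\text{ is new},\,N_t\ge k)\le\Prob(\At>k)$. As observed in \cite{rvr22}, this gives
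\begin{equation}\label{eq:crude}
\E N_n\le k+ne^{-Dk}\qquad\text{for all integers }n,k\ge0 .
\end{equation}
We now view the policy as a cascade. Each period is offered to arms $1,2,\ldots$ in turn until one accepts and is played. An arm accepts the first offer it ever receives. It accepts each later offer with probability $q_a$, using its own coins. Let $\Pi_a$ be the number of offers arm $a$ would decline if it received infinitely many. This depends only on that arm's outcomes and coins.

Call arm $a$ \emph{steady} if $S_a(n)\le nD/2$ for all $n\ge1$. The maximal inequality for averages of nonnegative iid variables gives $\Prob(a\text{ is not steady}\mid\ell_a)\le2\ell_a/D$. An arm is thus steady with probability at least $\int_0^{D/2}(1-2\ell/D)\,d\ell=D/4$.

For a steady arm with $n$ plays, \eqref{eq:q} and Chernoff's bound give $1-q_a\le e^{-(n+1)D/8}$. Given its outcomes, it declines $(1-q_a)/q_a$ offers on average before its next play. Therefore
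\[
\E[\Pi_a\mid a\text{ is steady}]\le\int_1^\infty\frac{ds}{e^{sD/8}-1}=\frac8D\log\frac1{1-e^{-D/8}}\le\frac8D\log\left(1+\frac8D\right)=:M .
\]
Let $J$ be the first steady arm, so that $\E J\le4/D$ and $\E\Pi_J\le M$. The arms after $J$ form a copy of the cascade that is independent of $(J,\Pi_J)$ and receives at most $\Pi_J$ offers. By \eqref{eq:crude} with $k=\lceil\log(DM)/D\rceil$,
\[
\E N_\infty\le\frac4D+k+Me^{-Dk}\le\frac{\log(DM)+6}D=h+O(1/D).\qedhere
\]
\end{proof}

\subsection{The number of failures.}

Let $F(n)$ be the expected number of failures in the first $n$ periods.

\begin{lemma}\label{lem:failures}
As $D\to0$, uniformly in $n$, $F(n)\le(1+o(1))(h+nD/2)$. Uniformly in $n\ge t_0$, $F(n)\ge(1-o(1))h+nD/2$.
\end{lemma}

\begin{proof}
Fix an integer $j\ge2$, and call an arm \emph{lucky} if its first $j$ outcomes are successes. Whether an arm is ever tried is independent of its own outcomes. The expected number of lucky arms ever tried is therefore $\E N_\infty/(j+1)$.

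{\bf Step 1: Lower bound.}
Let $U_t$ count the tried arms that, at the start of period $t$, have no failure and fewer than $j$ plays. Each has $q_a\ge D$, so by \eqref{eq:match} each is played with probability at least $D\,\Prob_t(A_t\text{ is new})$. An arm is played at most $j$ times in this state. Hence
\[
D\,\E\sum_{t<t_0}U_t\mathbf 1\{A_t\text{ is new}\}\le j\,\E N_{t_0}.
\]
The count $U_t$ rises only when a new arm is played, and by at most one. So the sum is at least $U_{t_0}(U_{t_0}-1)/2$. By Jensen's inequality and Lemma \ref{lem:arms},
\[
\E U_{t_0}\le1+\sqrt{2j\,\E N_{t_0}/D}=o(h).
\]
Every arm tried before $t_0$ has failed, is lucky, or is counted by $U_{t_0}$. Thus $F(t_0)\ge(1-\frac1{j+1}-o(1))h$, and $j$ is arbitrary. By \eqref{eq:floor}, $F(n)\ge F(t_0)+(n-t_0)D/2$. Since $t_0D=o(h)$, the lower bound follows.

{\bf Step 2: Upper bound.}
Fix an integer $b\ge2$, and take $k=b^2$ and $j=b^3$. We classify each failure by its rank among the failures of its arm. First failures number at most $\E N_\infty$ in expectation.

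Consider failures of rank $2$ through $k$. Put $i_0=\lceil2(\log j)/D\rceil$. An arm that fails twice is among the first $i_0$ arms, or is lucky, or is a later arm that is played after showing a failure among its first $j$ outcomes. By \eqref{eq:match}, a play of the last kind occurs in a given period with probability at most
\[
\Prob\big(\At>i_0,\ S_{\At}(j)\ge1\big)\le(1-D)^{i_0}\,\frac{jD}2\le\frac D{2j}.
\]
These failures therefore number at most $k\,(i_0+\E N_\infty/j+nD/(2j))$ in expectation.

For failures of rank above $k$, give a tried arm with $m$ plays and $f$ failures the score $(f-b)_+/m$, and give untried arms score zero. If $f\ge k$, the failure probability $(f+1)/(m+2)$ is at most $\frac{k+1}{k-b}$ times the score. By \eqref{eq:match}, $A_t$ and $\At$ have the same expected score. By Fact \ref{fact:ville}, applied given $\theta$, this is at most
\[
\E\sup_{m\ge1}\frac{(S_{\At}(m)-b)_+}{m}\le\E[\ell_{\At}]\left(1+\int_1^\infty u^{-b}du\right)=\frac b{b-1}\cdot\frac D2 .
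\]
Adding the three classes gives
\[
F(n)\le\left(1+\frac1b\right)\E N_\infty+ki_0+\left(\frac{b^2+1}{(b-1)^2}+\frac1b\right)\frac{nD}2 .
\]
For fixed $b$ we have $ki_0=O(1/D)=o(h)$. Apply Lemma \ref{lem:arms} and then let $b$ grow.
\end{proof}

\subsection{Conclusion of the proof.}

Since $R^*=1$, the regret is $\E F(\tau)$. Here $\tau=T$ in the undiscounted problem, and $\Prob(\tau>t)=\alpha^t$ in the discounted one. In both cases $\E\tau=T$, and $\Prob(\tau\ge s)\to1$ whenever $s=o(T)$.

In the range $1/(\sqrt T\log T)\le D\le(\log T)/\sqrt T$, we have $t_0=o(T)$ and $\log\log(1/D)\sim\log\log T$ uniformly. Lemma \ref{lem:failures} and \eqref{eq:floor} give the first claim. The expression $DT/2+(\log\log T)/D$ is minimized at $D=\sqrt{2(\log\log T)/T}$, which lies in this range, and its minimum is $\sqrt{2T\log\log T}$.

For larger $D$, \eqref{eq:floor} gives regret at least $\frac12\sqrt T\log T$. For smaller $D$, let $s=\lfloor\frac12\sqrt T\log T\rfloor$. By \eqref{eq:mart}, a new arm is played in each period $t<s$ with probability at least $1-Dt\ge1/2$, and it fails with probability $1/2$. The regret is then at least $(1-o(1))s/4$. Both bounds exceed $\sqrt{2T\log\log T}$ for large $T$. \qed

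\section{Closing Remarks}

When nothing is assumed about how actions are related, information of order two determines the worst-case price of learning a satisficing action. The resulting bound has no logarithmic factors, and it is sharp enough to reach a rate that STS misses by an unbounded factor. When parts of the problem are structured, the information ratio can be applied within each part.

We have not combined these two improvements. Theorem \ref{thm:local} needs a countable label and does not scale with the benchmark's loss, while Theorem \ref{thm:main} does not generalize across actions. It remains open whether one policy can pay only the order-two information of an arbitrary randomized label together with a local information ratio. Our numerical constants are not optimized, and we have not extended Theorem \ref{thm:main} to unbounded rewards.

\begin{thebibliography}{99}

\bibitem{alq21} P. Alquier. Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. \emph{ICML}, 2021.

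\bibitem{avr21} D. Arumugam and B. Van Roy. Deciding what to learn: a rate-distortion approach. \emph{ICML}, 2021.

\bibitem{ab09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.

\bibitem{berry97} D. Berry, R. Chen, A. Zame, D. Heath, and L. Shepp. Bandit problems with infinitely many arms. \emph{Annals of Statistics}, 25(5), 1997.

\bibitem{bp13} T. Bonald and A. Prouti\`ere. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. \emph{NeurIPS}, 2013.

\bibitem{bs20} S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. \emph{ALT}, 2020. arXiv:1902.00681.

\bibitem{ck18} A. Roy Chaudhuri and S. Kalyanakrishnan. Quantile-regret minimisation in infinitely many-armed bandits. \emph{UAI}, 2018.

\bibitem{chen24} F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. \emph{NeurIPS}, 2024.

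\bibitem{dh21} R. de Heide, J. Cheshire, P. M\'enard, and A. Carpentier. Bandits with many optimal arms. \emph{NeurIPS}, 2021.

\bibitem{dvr18} S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. \emph{NeurIPS}, 2018.

\bibitem{hw25} S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. \emph{ALT}, 2025.

\bibitem{lp17} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{lat15} T. Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.

\bibitem{lg21} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.

\bibitem{ls19} T. Lattimore and C. Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019.

\bibitem{leg18} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.

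\bibitem{rvr16} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{rvr22} D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. \emph{Mathematics of Operations Research}, 47(4), 2022. Numbering follows arXiv:1803.02855.

\bibitem{sibson69} R. Sibson. Information radius. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 14, 1969.

\bibitem{weber92} R. Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2(4), 1992.

\bibitem{zhang26} M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

\bibitem{zn20} Y. Zhu and R. Nowak. On regret with multiple best arms. \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
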